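# SHARP ADAPTATION UNDER $L_p$ LOSS IN THE REGULAR ZONE, AND THE EXACT PRICE OF ADAPTATION ON SPARSE SOBOLEV BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under integrated squared error, a data-driven estimate can attain the minimax risk together with its constant. This article studies the same question for the $L_p$ risk, with any fixed $1\le p<\infty$, in the periodic white noise model. One estimate is shown to be asymptotically minimax, constant included, on all Hölder, Sobolev and Besov balls whose smoothness $s$ (below an arbitrary fixed bound) and integrability $r\ge1$ satisfy $r(2s+1)>\max(p,2)$. For Sobolev balls of integer order $m$ with $r(2m+1)<p$, a no-signal lower bound gives the exact minimax constant. It also shows that a parametric no-signal risk multiplies this constant by $(p/2)^{\beta/2}$, where $\beta$ is the exponent of the rate. A single estimate attains the optimal constants in both cases. The boundary between the two zones is not treated.

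*Key words and phrases:* Adaptation, aggregation, blockwise estimate, Gagliardo–Nirenberg inequality, minimax constant, oracle inequality, wavelet.

## 1. Introduction

Efromovich and Pinsker (1984) discovered that blockwise shrinkage attains the minimax mean integrated squared error, constant included, without knowledge of the smoothness. This property is called sharp adaptation. Nemirovski (2000) obtained it from a general aggregation theorem, and Zhang (2005) established it over the Besov scale; see also Cai and Zhou (2009). Under the sup-norm, adaptation changes the constant (Lepski (1992), Tsybakov (1998)). Efromovich (2004) proposed to examine adaptive procedures through their risk when there is no signal, and derived in this way necessary conditions on blocks and thresholds. Here the no-signal approach is applied to arbitrary estimates, to $L_p$ losses, and to constants.

Let us describe the setting. A function $f$ on the circle of unit length is observed in white noise of intensity $\varepsilon\to0$. Fix an integer $N\ge2$ and a periodized, compactly supported orthonormal wavelet basis with $N$ continuous derivatives and $N$ vanishing moments. The data are the noisy mean of $f$ and

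$$Y_{j,k}=\theta_{j,k}+\varepsilon\xi_{j,k},\qquad \theta_{j,k}=\int f\psi_{j,k},\qquad j\ge0,\ 1\le k\le 2^j, \tag{1.1}$$

with independent standard normal errors. We write $\Pi_J$ for the projection on the constants and the scales $j<J$, and $\phi_{J,k}$ for the scaling functions that span its range. For a fixed $p\in[1,\infty)$ set

$$R(\hat f,f)=(E\|\hat f-f\|_p^p)^{1/p},\qquad R(\hat f,\mathcal F)=\sup_{f\in\mathcal F}R(\hat f,f),\qquad R_\varepsilon(\mathcal F)=\inf_{\hat f}R(\hat f,\mathcal F).$$

The *no-signal risk* is $R(\hat f,0)$. Estimates may be randomized. By Jensen's inequality, averaging over the randomization does not increase the risk.

We consider three families of balls, with $0<s<N$, $1\le r,q\le\infty$ and $M>0$. Each definition includes the condition $|\int f|\le M$.

- The Hölder ball requires $|f^{(m)}(x)-f^{(m)}(y)|\le M|x-y|^\alpha$, where $s=m+\alpha$ and $0<\alpha\le1$. For it we set $r=\infty$.
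- The Sobolev ball $W(m,r,M)$ requires $\|f^{(m)}\|_r\le M$, where $s=m\ge1$ is an integer.
- The Besov ball requires that the sequence $2^{j(s+1/2-1/r)}(\sum_k|\theta_{j,k}|^r)^{1/r}$, $j\ge0$, have $\ell_q$ norm at most $M$.

Call such a ball *regular* if $r(2s+1)>\max(p,2)$. Call a Sobolev ball *sparse* if $r(2m+1)<p$. The minimax rates are

$$\rho=\varepsilon^{2s/(2s+1)}\quad\text{(regular)},\qquad \rho=(\varepsilon L^{1/2})^{\beta}\quad\text{(sparse)}, \tag{1.2}$$

where

$$L=\ln(1/\varepsilon),\qquad \sigma=m+\frac12-\frac1r,\qquad \beta=\frac{m-1/r+1/p}{\sigma}. \tag{1.3}$$

See Nemirovski (1985, 2000) and Donoho *et al.* (1995). Adaptation to these rates is well understood; see Lepski *et al.* (1997) and Juditsky (1997).

Much less is known about constants when $p\ne2$. They have been found for analytic functions (Guerre and Tsybakov (1998)) and for sequence-space losses (Donoho and Johnstone (1994)). To our knowledge, it has not been known for any finite $p\neq2$ whether sharp adaptation over Hölder or Sobolev balls is possible. The general selection rule of Goldenshluger (2009) has leading factor 3, and the rules of Juditsky and Nemirovski (2022) for general norms also lose a constant factor.

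The aim of this article is to answer this question. For each $p$ we construct an estimate with no-signal risk $o(\varepsilon)$ such that

$$\lim_{\varepsilon\to0}\frac{R(\hat f,\mathcal F)}{R_\varepsilon(\mathcal F)}=\begin{cases}1&\text{for every regular ball},\\ (p/2)^{\beta/2}&\text{for every sparse Sobolev ball}.\end{cases} \tag{1.4}$$

No estimate with the parametric no-signal risk $O(\varepsilon)$ does better on any one of these balls.

Section 2 gives the lower bound and the estimates. Section 3 discusses the results and the origin of the methods. Section 4 evaluates the constants. Proofs are in the Appendix.

## 2. Lower bounds and their attainment

We begin with a sparse Sobolev ball, so that $p>3$. Let $\Gamma=\Gamma(m,r,p)$ be the smallest constant in the Gagliardo–Nirenberg inequality (Nirenberg (1959))

$$\|F\|_p\le\Gamma\,\|F^{(m)}\|_r^{1-\beta}\,\|F\|_2^{\beta},\qquad F\in C_c^\infty(\mathbb R). \tag{2.1}$$

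By mollification, (2.1) extends to compactly supported $F$ with $F^{(m)}\in L_r$. For $\gamma\ge\beta$ put

$$U(\gamma)=\Gamma M^{1-\beta}\Big[2\Big(\frac1\sigma+p(\gamma-\beta)\Big)\varepsilon^2L\Big]^{\beta/2}. \tag{2.2}$$

**THEOREM 2.1.** *Let $\mathcal F$ be a sparse Sobolev ball and $\gamma\ge\beta$. Every estimate with $R(\hat f,0)\le\varepsilon^{\gamma+o(1)}$ satisfies $R(\hat f,\mathcal F)\ge(1+o(1))U(\gamma)$.*

All our estimates use an integer $K=K(\varepsilon)$ that tends to infinity slowly. It depends only on $\varepsilon$, $p$ and the wavelet, and is specified in the Appendix. Set $J_0=\lceil(3/K)\log_2(1/\varepsilon)\rceil$. To *trim* an estimate means to replace it by zero whenever its $L_p$ norm is outside $[\varepsilon^{1-3/K},\varepsilon^{-1}]$.

The first estimate has two parameters, $c\in[1,p/2]$ and a top scale $J_1\le L^{3/2}$. Let $I$ be a dyadic interval of length $2^{-j}$, $J_0<j\le J_1$, and let $3I$ be its union with its two neighbors. Define the block

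$$T_I=\{(l,k):\ j\le l<j+2K,\ \operatorname{supp}\psi_{l,k}\cap3I\ne\emptyset\}.$$

Call $I$ *active* if

$$\sum_{(l,k)\in T_I}Y_{l,k}^2>t_j^2,\qquad t_j=(1+3/K)\,\varepsilon\,(2cj\ln2)^{1/2}. \tag{2.3}$$

Let $J(x)$ be the largest scale at which $x$ lies in an active interval, and let $J(x)=J_0$ if there is none. With $H=2^{K^2}$ set

$$\hat f_S(x)=\frac1H\sum_{i=H+1}^{2H}(\Pi_{J(x)+i}Y)(x). \tag{2.4}$$

**THEOREM 2.2.** *Let $\mathcal F$ be a sparse Sobolev ball and $\beta\le\gamma\le1$. Take $c=1+p\sigma(\gamma-\beta)$ and $J_1=j_1$, where*

$$j_1=\lceil\sigma^{-1}\log_2(\varepsilon^{-1}L^{-1/2})\rceil-K.$$

*Then the trimmed $\hat f_S$ has no-signal risk $o(\varepsilon^\gamma)$, and its maximal risk over $\mathcal F$ is at most $(1+o(1))U(\gamma)$. For $\gamma=1$ the same holds with $c=p/2$ and $J_1=\lfloor L^{3/2}\rfloor$, which do not depend on $\mathcal F$.*

**COROLLARY 2.1.** *For a sparse Sobolev ball,*

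$$R_\varepsilon(\mathcal F)=(1+o(1))\,\Gamma M^{1-\beta}(2\varepsilon^2L/\sigma)^{\beta/2}. \tag{2.5}$$

*An estimate attaining* (2.5) *cannot have risk $O(\varepsilon^\gamma)$, $\gamma>\beta$, on any class that contains zero.*

Now we turn to the regular zone. Our tool is a rule that selects one of several given estimates by estimating their $L_p$ losses. It has three steps.

*Step 1: splitting.* With an auxiliary standard white noise $\xi^*$, form $Y'=Y+\varepsilon K^{-1}\xi^*$ and $Y''=Y-\varepsilon K\xi^*$. These are independent observations of $f$ with intensities

$$\varepsilon_1=\varepsilon(1+K^{-2})^{1/2},\qquad \varepsilon_2=\varepsilon(1+K^2)^{1/2}.$$

Compute the given estimates from $Y'$. Let $\mathcal A$ consist of zero and those of them whose $L_p$ norm is at most $\varepsilon^{-1}$.

*Step 2: loss estimation.* For $J\ge J_0$ put $\tau_J=\varepsilon_22^{J/2}$ and

$$\tilde f_J=\sum_{j\ge J}\sum_kY''_{j,k}\,\mathbf 1\{|Y''_{j,k}|>\lambda_{j,J}\}\,\psi_{j,k},\qquad \lambda_{j,J}=\varepsilon_2K^2(j-J+1).$$

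This sum is almost surely finite. The function $v(x)=2^{-J}\sum_k\phi_{J,k}^2(x)$ is the variance of $\Pi_JY''(x)/\tau_J$, and it is bounded uniformly in $J$.

Fix an even $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$. Let $\kappa_v$ have the Fourier transform $\chi(8^{-pK}\omega)e^{v\omega^2/2}$, and put $G_v(z)=\int|z-y|^p\kappa_v(y)dy$. The loss $\|f-a\|_p$ of a function $a$ is estimated by

$$\hat\ell_J(a)=\tau_J\left[\int G_{v(x)}\Big(\frac{\Pi_JY''(x)+\tilde f_J(x)-a(x)}{\tau_J}\Big)dx\right]_+^{1/p}. \tag{2.6}$$

*Step 3: comparison.* For $a,b\in\mathcal A$ put $D=\|a-b\|_p$, and take the least $J\ge J_0$ with $\tau_J\ge2^KD$. Let $\hat\Delta(a,b)$ be the point of $[-D,D]$ nearest to $\hat\ell_J(a)-\hat\ell_J(b)$. Define $\hat f_R$ as the first minimizer over $a\in\mathcal A$ of

$$\max_{b\in\mathcal A}\big\{\hat\Delta(a,b)-6\cdot2^{-K}\|a-b\|_p\big\}. \tag{2.7}$$

**THEOREM 2.3.** *Let $1\le p<\infty$. Let the given estimates $\hat f_i$ be arbitrary, and let their number be at most a fixed power of $1/\varepsilon$. For every regular ball $\mathcal F$, uniformly over $f\in\mathcal F$,*

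$$R(\hat f_R,f)\le(1+o(1))\min_iR(\hat f_i(Y'),f)+o(\varepsilon^{2s/(2s+1)}). \tag{2.8}$$

*The trimmed $\hat f_R$ also satisfies* (2.8)*, and its no-signal risk is $O(\varepsilon^A)$ for every $A$.*

**COROLLARY 2.2.** *For every $1\le p<\infty$ the given estimates can be chosen so that $\hat f_R$, trimmed or not, satisfies $R(\hat f_R,\mathcal F)=(1+o(1))R_\varepsilon(\mathcal F)$ for every regular Hölder, Sobolev or Besov ball.*

It remains to join the two estimates. For $p\le3$ there are no sparse balls, and we let $\hat f$ be the trimmed $\hat f_R$ of Corollary 2.2. For $p>3$ take also $\hat f_S$ with $c=p/2$ and $J_1=\lfloor L^{3/2}\rfloor$. Put

$$\hat d_j=2^{-j}\sum_k\big(1-\sqrt2\,e^{-Y_{j,k}^2/(2\varepsilon^2)}\big).$$

Let $\hat J$ be the largest $j\in(J_0,J_1]$ with $\hat d_j>2\varepsilon^{1/K}$, and let $\hat J=J_0$ if there is none. Set $\hat T=\varepsilon^{1-1/K}2^{\hat J/2}$. Choose $\hat f_R$ if $\|\hat f_R-\hat f_S\|_p\le\hat T$, choose $\hat f_S$ otherwise, and trim the result. This is $\hat f$.

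**THEOREM 2.4.** *For every $1\le p<\infty$, the estimate $\hat f$ satisfies $R(\hat f,0)=o(\varepsilon)$ and* (1.4)*. For any estimate with no-signal risk $O(\varepsilon)$, and any ball covered by* (1.4)*, the lower limit of the ratio in* (1.4) *is at least the value given there.*

## 3. Discussion of results

### 3.1 *Regular zone*

Corollary 2.2 does not require knowledge of the minimax constant, or even its existence as a limit. It rests on the leading factor one in (2.8). Such a factor is not automatic outside Hilbert space. For instance, in density estimation under total variation with no assumption on the target, the best factor is 2 (Bousquet *et al.* (2019)).

Smoothness helps because the loss can be estimated more accurately than the function. Lepski *et al.* (1999) proved this for the $L_1$ norm of a Hölder function, by replacing $|z|$ with a smooth function that has an unbiased estimate. Han *et al.* (2020) treated other exponents and adaptation. Statistic (2.6) follows this idea, with the deconvolution kernel of Stefanski and Carroll (1990).

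Selection raises three further difficulties. The candidates are arbitrary elements of $L_p$. The signal may be inhomogeneous, with $r<p$. The right resolution is unknown. Lemma A.2 handles the first two, and Step 3 handles the third by reading the resolution from the distance between two candidates.

The splitting is that of Nemirovski (2000), whose aggregation results cover $p=2$. Thresholds that grow with the scale go back to Delyon and Juditsky (1996). For selection by pairwise comparisons see Birgé (2006).

### 3.2 *Sparse zone*

Here the no-signal approach is exact. Even the nonadaptive constant (2.5) comes from it, because a minimax estimate must have no-signal risk at most $\varepsilon^{\beta+o(1)}$. The testing argument behind Theorem 2.1 is in the tradition of Lepski (1990) and Brown and Low (1996).

Extremal problems like (2.1) determine the sup-norm constants of Korostelev (1993), Donoho (1994) and Tsybakov (1998). There the minimax estimate for a known class is linear. For finite $p$, errors at different locations add up, and one has to show that a single undetected bump is worse than any collection of them. Lemma A.1 proves this from the condition $r(2m+1)<p$.

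### 3.3 *Blocks and thresholds*

The blocks in (2.3) grow very slowly, but they extend across scales so as to collect the whole energy of a bump. The adaptive squared threshold is asymptotically $\varepsilon^2pj\ln2$. Formally setting $p=2$ gives the level $\varepsilon^2j\ln4$ that appears for unit blocks in condition (3.6) of Efromovich (2004).

The local choice of resolution in (2.4) is related to Lepski *et al.* (1997). The average over $i$ is used because a projection that cuts through the scales of a bump may increase its $L_p$ error. The statistic $\hat d_j$ is taken from Zhang (2005).

### 3.4 *Scope*

The results are asymptotic, and the estimates depend on $p$. Corollary 2.2 uses nearly minimax estimates for known balls as inputs, so it is an existence theorem. Rule (2.7) itself is explicit and applies to any supplied estimates. In the sparse zone only Sobolev balls of integer order are covered. Nothing is claimed on the boundary $r(2s+1)=p$.

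## 4. Numerical illustration

For $m=r=1$ the constants are elementary. We have

$$\|F\|_p^p\le\|F\|_\infty^{p-2}\|F\|_2^2\le(\|F'\|_1/2)^{p-2}\|F\|_2^2,$$

and smoothed indicators of intervals approach equality. Hence, for $p>3$,

$$R_\varepsilon^p(W(1,1,M))=(1+o(1))\,4(M/2)^{p-2}\varepsilon^2\ln(1/\varepsilon).$$

A parametric no-signal risk multiplies this quantity by exactly $p/2$. For $p<3$ it costs nothing.

Table 1 evaluates (1.4). The price does not tend to one as the boundary is approached from the sparse side.

Table 1. The limit in (1.4) for $W(m,r,M)$.

| $(m,r)$ | $p=2$ | $p=4$ | $p=8$ | $p=12$ |
|---|---|---|---|---|
| (1,1) | 1 | 1.19 | 1.19 | 1.16 |
| (1,2) | 1 | 1 | 1.54 | 1.69 |
| (2,1) | 1 | 1 | 1.68 | 1.91 |
| (2,2) | 1 | 1 | 1 | 2.03 |

## 5. Conclusion

Sharp adaptation is not confined to squared error. It holds for every finite $p\ge1$ on all regular balls, and it is compatible there with a no-signal risk smaller than any power of the noise intensity. On sparse Sobolev balls it fails, and the no-signal lower bound gives both the minimax constant and the exact price of adaptation.

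## Appendix: Proofs

Constants $C$ may depend on $p$, the wavelet and the ball, but not on $K$ or $\varepsilon$. Constants $C_K$ depend only on $K$, $p$ and the wavelet. Finitely many such functions of $K$ occur below. We let $K(\varepsilon)\to\infty$ so slowly that all of them, and $H$, are at most $\ln L$. Then $\varepsilon^{-1/K}=\varepsilon^{-o(1)}$, while $\varepsilon^{-a/K^2}$ exceeds every power of $L$ for each $a>0$. Throughout, $\varepsilon$ is sufficiently small.

An event is *negligible* if its probability is $O(\varepsilon^A)$ for every $A$, uniformly over the ball. Our balls are bounded in $L_p$. Therefore trimming increases the loss by at most $\varepsilon^{1-3/K}=o(\rho)$, and a trimmed estimate has loss at most $2/\varepsilon$. Negligible events thus contribute $O(\varepsilon^A)$ to its risk. The same is true for the untrimmed $\hat f_R$.

Write $D_jf=\sum_k\theta_{j,k}\psi_{j,k}$. Compact support gives

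$$\Big\|\sum_k|c_k\psi_{j,k}|\Big\|_p\le C2^{j(1/2-1/p)}\Big(\sum_k|c_k|^p\Big)^{1/p}. \tag{A.1}$$

Define

$$q_j(\lambda)=2^{j(1/2-1/p)}\Big(\sum_k\min(|\theta_{j,k}|,\lambda)^p\Big)^{1/p},\qquad Q=\sum_{j\ge0}q_j(\varepsilon).$$

On each ball $(\sum_k|\theta_{j,k}|^r)^{1/r}\le C2^{-j(s+1/2-1/r)}$, and this remains true with $\bar r=\min(r,p)$ in place of $r$. Hence

$$q_j(\lambda)\le C\lambda^{1-\bar r/p}2^{-j\varkappa},\qquad \varkappa=(\bar r/p)(s+1/2)-1/2. \tag{A.2}$$

For a regular ball $\varkappa>0$. Defining the real number $j_*$ by $\varepsilon2^{j_*/2}=\rho$, we get

$$q_j(x\varepsilon)\le Cx\rho\,2^{-\varkappa(j-j_*)},\qquad x\ge1. \tag{A.3}$$

For a sparse ball $\varkappa<0$ and $\sigma(1-r/p)+\varkappa=\sigma\beta$. In this case

$$q_j(\infty)\le C2^{-j\sigma\beta},\qquad Q\le C\varepsilon^\beta. \tag{A.4}$$

The first bound uses $r<p$. The second follows by using (A.2) when $2^{-j\sigma}\ge\varepsilon$ and the first bound otherwise.

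**PROOF OF THEOREM 2.1.** Fix $\eta\in(0,1)$. Put $a=1/\sigma+p(\gamma-\beta)$ and $t=(1-\eta)\varepsilon(2aL)^{1/2}$. Take a fixed function that attains (2.1) within the factor $1-\eta$. Rescale its height and width to obtain $F$ with $\|F\|_2=t$ and $\|F^{(m)}\|_r=M$. Then

$$d:=\|F\|_p\ge(1-\eta)\Gamma M^{1-\beta}t^\beta,$$

and $F$ is supported by an interval of length of order $t^{1/\sigma}$. The circle contains $\varepsilon^{-1/\sigma+o(1)}$ disjoint such intervals. Each carries a translate of $F$ that belongs to $\mathcal F$.

By the no-signal assumption, one of these intervals $I$ satisfies

$$E_0\int_I|\hat f|^p\le\varepsilon^{p\gamma+1/\sigma+o(1)}.$$

By Markov's inequality, the event $B=\{\|\hat f\|_{L_p(I)}>\eta d\}$ has $P_0(B)\le\varepsilon^{a+o(1)}$. Let $f$ be the translate carried by $I$, and let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma gives

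$$P_f(B)\le1-\Phi\big((2aL)^{1/2}(1+o(1))-t/\varepsilon\big)\to0.$$

Outside $B$ we have $\|\hat f-f\|_p\ge(1-\eta)d$. Letting $\eta\to0$ proves Theorem 2.1.

The upper bound needs a localized form of (2.1) with the same constant.

**LEMMA A.1.** *Let $\mathcal F$ be a sparse Sobolev ball. Let $h=2^{-j}\to0$ and $t>0$ satisfy $t/h^\sigma\to0$. For $f\in\mathcal F$ put $g=f-\Pi_jf$ and $S=\{x:\|g\|_{L_2(x-h,x+h)}\le t\}$. Then, uniformly over $\mathcal F$,*

$$\|g\mathbf 1_S\|_p\le(1+o(1))\Gamma M^{1-\beta}t^\beta.$$

**PROOF.** Put $\nu=p(1-\beta)=(p/2-1)/\sigma$. Sparseness is equivalent to $\nu>r$.

Fix $\eta\in(0,1)$ and an integer $n\ge1$. Take a smooth function $w$, supported in $(0,1)$, with $0\le w\le1$ and $\int w^p\ge1-\eta$. Tile the circle by intervals $W$ of length $h/n$, and let $w_W$ be $w$ rescaled to $W$. Averaging over shifts of the tiling shows that, for some shift,

$$(1-\eta)\int_S|g|^p\le\sum_W\|w_Wg\|_p^p.$$

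Here and below the sums are over those $W$ that meet $S$. For them $\|g\|_{L_2(W)}\le t$, so (2.1) yields

$$(1-\eta)\int_S|g|^p\le\Gamma^pt^{p\beta}\sum_W\|(w_Wg)^{(m)}\|_r^\nu. \tag{A.5}$$

On the unit interval we have the standard interpolation inequality $\|F^{(i)}\|_r\le\delta\|F^{(m)}\|_r+C(\delta)\|F\|_2$ for $i<m$ and every $\delta>0$. Together with Leibniz's formula and rescaling, it gives

$$\|(w_Wg)^{(m)}\|_r\le(1+\eta)\big(\|f^{(m)}\|_{L_r(W)}+\|(\Pi_jf)^{(m)}\|_{L_r(W)}\big)+C(\eta)(n/h)^\sigma\|g\|_{L_2(W)}. \tag{A.6}$$

We bound the $\ell_\nu$ norm of each term. Since $\nu>r$, we have $\sum_W\|f^{(m)}\|^\nu_{L_r(W)}\le M^\nu$.

Let $M_W$ be the $L_r$ norm of $f^{(m)}$ on the $Ch$-neighborhood of $W$. Then $M_W\le M$ and $\sum_WM_W^r\le Cn$. The kernel of $\Pi_j$ is supported within distance $Ch$ of the diagonal and locally reproduces polynomials of degree $m-1$. Subtracting a Taylor polynomial from $f$ therefore gives, on $W$,

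$$|(\Pi_jf)^{(m)}|\le Ch^{-1/r}M_W,\qquad |g|\le Ch^{m-1/r}M_W.$$

Consequently

$$\sum_W\|(\Pi_jf)^{(m)}\|_{L_r(W)}^\nu\le Cn^{1-\nu/r},\qquad \sum_W\|g\|_{L_2(W)}^\nu\le Cn\,t^{\nu-r}h^{\sigma r}.$$

By (A.6) and Minkowski's inequality, the $\nu$-th root of the sum in (A.5) is at most

$$(1+\eta)(M+Cn^{1/\nu-1/r})+C(\eta,n)(t/h^\sigma)^{1-r/\nu}.$$

Let first $t/h^\sigma\to0$, then $n\to\infty$, and then $\eta\to0$. Lemma A.1 is proved.

**PROOF OF THEOREM 2.2.** We treat both choices of $J_1$ together. Write $\|X\|_*=(E\int|X|^p)^{1/p}$. Let $I_j(x)$ be the dyadic interval of length $2^{-j}$ that contains $x$, and put $e_I=(\sum_{T_I}\theta_{l,k}^2)^{1/2}$. Each block has at most $C_K$ elements.

Let $\Omega$ be the event that all standardized errors up to scale $2L^{3/2}$ are at most $L$ in absolute value. Its complement is negligible.

*Stochastic error.* Put $V_j(x)=\max_{H<i\le2H}|\Pi_{j+i}(Y-f)(x)|$. Then $(EV_j^p(x))^{1/p}\le C_K\varepsilon2^{j/2}$, and $V_j\le C_KL\varepsilon2^{j/2}$ on $\Omega$. Call an interval of scale $j$ *occupied* if $e_I>t_j/K$. The stochastic part of (2.4) is bounded in absolute value by

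$$V_{J_0}(x)+\sum_jV_j(x)\mathbf 1\{I_j(x)\text{ occupied}\}+Z(x), \tag{A.7}$$

where

$$Z(x)=\sum_jV_j(x)\mathbf 1\{I_j(x)\text{ active and not occupied}\}.$$

Since $t_j\ge\varepsilon(L/K)^{1/2}$, the block of an occupied interval contains a coefficient with $|\theta_{l,k}|\ge\varepsilon$. Each coefficient belongs to at most $C$ blocks of a given scale. If $\mu_j$ is the total length of the occupied intervals of scale $j$, it follows that

$$\varepsilon2^{j/2}\mu_j^{1/p}\le C\sum_{l=j}^{j+2K-1}q_l(\varepsilon).$$

So the first two terms of (A.7) have $\|\cdot\|_*$ norm at most $C_K(\varepsilon2^{J_0/2}+Q)$. By (A.4) this is $o(\rho)$. On $\Omega$ their $L_p$ norm is at most $C_KL(\varepsilon2^{J_0/2}+Q)$.

If an interval is active and not occupied, the noise in its block has Euclidean norm larger than

$$(1-1/K)t_j\ge(1+1/K)\varepsilon(2cj\ln2)^{1/2}.$$

By the Chernoff bound for a chi-squared variable, this has probability at most $C_K2^{-cj(1+1/K)}\le C_K2^{-cj}\varepsilon^{3/K^2}$. Since $1/2-c/p=\sigma(1-\gamma)$,

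$$\|Z\mathbf 1_\Omega\|_*\le C_KL^{5/2}\varepsilon^{3/(pK^2)}\,\varepsilon\,2^{J_1\sigma(1-\gamma)}=o(\varepsilon^\gamma). \tag{A.8}$$

This bound holds for every $f$.

*No-signal risk.* If $f=0$, then on $\Omega$

$$\|\hat f_S\|_p\le L^2\varepsilon2^{J_0/2}+\|Z\|_p=o(\varepsilon^{1-3/K})+\|Z\|_p. \tag{A.9}$$

After trimming, the norm is therefore at most $2\|Z\|_p$. Now (A.8) gives the first assertion.

*Bias.* Put $t=t_{j_1}$, $h=2^{-j_1}$ and $g=f-\Pi_{j_1}f$. Then

$$t=(1+o(1))\varepsilon(2cL/\sigma)^{1/2},\qquad h^\sigma\asymp2^{K\sigma}t.$$

Split the average in (2.4) into the indices with $J(x)+i\le j_1$, those with $J(x)+i\ge j_1+2K$, and the remaining at most $2K$ indices. In the first case all $I_j(x)$ with $J(x)+i\le j\le j_1$ are inactive. Hence $|H^{-1}\sum_i\Pi_{J(x)+i}f(x)-f(x)|$ is at most

$$|g|\,\mathbf 1\{I_{j_1}\text{ inactive}\}+\sum_{J_0<j<j_1}|D_jf|\,\mathbf 1\{I_j\text{ inactive}\}+\sum_{j\ge j_1+2K}|D_jf|+\frac{2K}H\sum_{j\ge j_1}|D_jf|, \tag{A.10}$$

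evaluated at $x$.

By (A.1) and (A.4), the last two terms have $L_p$ norms at most $C2^{-K\sigma\beta}\rho$ and $CKH^{-1}2^{K\sigma\beta}\rho$. Both are $o(\rho)$.

In the second term, inactivity implies $|Y_{j,k}|\le t$ whenever $\psi_{j,k}(x)\ne0$. Also $|\theta_{j,k}|^pP(|Y_{j,k}|\le t)\le C\min(|\theta_{j,k}|,t)^p$, because $t\ge\varepsilon$. By (A.1) and (A.2), the $\|\cdot\|_*$ norm of this term is at most

$$C\sum_{j<j_1}q_j(t)\le C2^{-K|\varkappa|}\rho=o(\rho).$$

Consider the first term. If $e_I>(1+1/K)t$, Markov's inequality shows that $I$ is inactive with probability at most $CC_K/L$. Since $\|g\|_p\le C2^{KN}\rho$, such intervals contribute $o(\rho)$.

For any other interval $I$ of scale $j_1$, at most $C2^{l-j_1}$ wavelets of scale $l\ge j_1$ meet $3I$. Orthonormality and Hölder's inequality give

$$\|g\|_{L_2(3I)}\le e_I+C\sum_{l\ge j_1+2K}2^{(l-j_1)(1/2-1/r)_+}2^{-l\sigma}\le e_I+Ct\,2^{K(\sigma-2\min(\sigma,m))}.$$

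The exponent $\sigma-2\min(\sigma,m)$ is at most $-1/2$, so the right side is at most $(1+o(1))t$. By Lemma A.1, the $L_p$ norm of $g$ over the union of these intervals is at most

$$(1+o(1))\Gamma M^{1-\beta}t^\beta=(1+o(1))U(\gamma).$$

Combining the bounds, we obtain

$$\|(\hat f_S-f)\mathbf 1_\Omega\|_*\le(1+o(1))U(\gamma). \tag{A.11}$$

Theorem 2.2 is proved.

**PROOF OF COROLLARY 2.1.** The upper bound in (2.5) is Theorem 2.2 with $\gamma=\beta$. Since $0\in\mathcal F$, an estimate with maximal risk at most $2U(\beta)$ has no-signal risk at most $\varepsilon^{\beta+o(1)}$. Theorem 2.1 then gives the lower bound. The last assertion follows from Theorem 2.1, because $U(\gamma)/U(\beta)$ is a constant larger than one for $\gamma>\beta$.

For the regular zone we first establish the accuracy of (2.6).

**LEMMA A.2.** *Put $B_J=C\sum_{j\ge J}q_j(\lambda_{j,J})$, with a sufficiently large $C$ depending only on $p$ and the wavelet. For all $f\in L_2\cap L_p$, all nonrandom $a\in L_p$ and all $J\ge J_0$,*

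$$P\big(|\hat\ell_J(a)-\|f-a\|_p|>2\cdot4^{-K}\tau_J+B_J\big)\le C_K\varepsilon^{3K}.$$

**PROOF.** Put $\delta=4^{-K}$ and $k=2pK^2$. We use the Marcinkiewicz–Zygmund inequality in the following form: for independent centered variables $X_i$,

$$\Big(E\Big|\sum_iX_i\Big|^k\Big)^{1/k}\le C_K\Big(\sum_i(E|X_i|^k)^{2/k}\Big)^{1/2}. \tag{A.12}$$

*Fine scales.* Hard thresholding of $\theta+\varepsilon_2\xi$ at level $\lambda$ has error at most

$$2\min(|\theta|,\lambda)+3\varepsilon_2|\xi|\,\mathbf 1\{\varepsilon_2|\xi|>\lambda/2\}.$$

Let $S_j$ be the average of $e^{|\xi|}$ over the standardized errors of $Y''$ at scale $j$. As $Ee^{|\xi|}<3$, inequality (A.12) gives $P(S_j>3)\le C_K2^{-jK^2}$. Thus $S_j\le3$ for all $j\ge J_0$, except with probability $C_K\varepsilon^{3K}$.

On this event, (A.1) and the inequality $|\xi|^p\mathbf 1\{|\xi|>x\}\le Ce^{|\xi|-x/2}$ yield

$$\|\Pi_Jf+\tilde f_J-f\|_p\le B_J+C\tau_J\sum_{i\ge0}2^{i/2}e^{-K^2(i+1)/(4p)}\le B_J+\delta\tau_J. \tag{A.13}$$

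*Coarse scales.* Condition on $\tilde f_J$, which is independent of $\Pi_JY''$. Put

$$u=(\Pi_Jf+\tilde f_J-a)/\tau_J,\qquad \zeta=\Pi_J(Y''-f)/\tau_J,$$

$$X=\int G_{v(x)}(u(x)+\zeta(x))dx,\qquad b=\|u\|_p^{p-1}+1.$$

Comparison of Fourier transforms shows that the convolution of $\kappa_v$ with the $N(0,v)$ law is $\kappa_0$. Hence $EX=\int G_0(u(x))dx$.

The kernels $\kappa_v$ have integral one and are Schwartz functions, uniformly over bounded $v$ for a fixed $K$. Moreover,

$$\big||z-y|^p-|z|^p\big|\le C(|y||z|^{p-1}+|y|^p).$$

It follows that

$$|G_0(z)-|z|^p|\le C8^{-pK}(|z|^{p-1}+1),\qquad |G_v(z+y)-|z|^p|\le C_K(|z|^{p-1}+1)(1+|y|)^p. \tag{A.14}$$

The first bound gives $|EX-\|u\|_p^p|\le\delta^pb/4$.

For a dyadic interval $I$ of length $2^{-J}$, put

$$X_I=\int_I\big[G_v(u+\zeta)-|u|^p\big],\qquad w_I=\int_I(|u|^{p-1}+1).$$

The second bound in (A.14) and Minkowski's inequality give $(E|X_I|^k)^{1/k}\le C_Kw_I$. Hölder's inequality gives $\sum_Iw_I\le b$ and $\max_Iw_I\le2^{-J/p}b$. Therefore $\sum_Iw_I^2\le2^{-J/p}b^2$. No smoothness of $u$ has been used.

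The field $\zeta$ is a combination of the $\phi_{J,l}$ with independent coefficients. By compact support, the intervals can be divided into a bounded number of groups such that the $X_I$ are independent within each group. Applying (A.12) to each group, we get

$$P(|X-EX|>\delta^pb/4)\le C_K2^{-Jk/(2p)}\le C_K\varepsilon^{3K}.$$

Outside this event, $|X_+-\|u\|_p^p|\le\delta^pb/2$. For $x,y\ge0$ we have both $|x-y|^p\le|x^p-y^p|$ and $|x-y|y^{p-1}\le|x^p-y^p|$. Use the first when $\|u\|_p\le1$ and the second otherwise. In both cases $|X_+^{1/p}-\|u\|_p|\le\delta$. Multiplying by $\tau_J$ and using (A.13) proves Lemma A.2.

**PROOF OF THEOREM 2.3.** Write $\ell(a)=\|f-a\|_p$. A discarded estimate has a larger loss than zero, so

$$\min_{a\in\mathcal A}\ell(a)\le\min_i\ell(\hat f_i(Y')).$$

Given $Y'$, the rule uses polynomially many statistics $\hat\ell_J(a)$. Outside a negligible event, all of them have the accuracy stated in Lemma A.2.

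Fix an integer $J'\ge J_0$. Put $\omega=2^{-K}\tau_{J'}+B_{J'}$ and $\eta=6\cdot2^{-K}$. We claim that for all $a,b\in\mathcal A$,

$$|\hat\Delta(a,b)-\ell(a)+\ell(b)|\le\eta\|a-b\|_p+2\omega. \tag{A.15}$$

Let $D$ and $J$ be as in Step 3, and note that $\ell(a)-\ell(b)\in[-D,D]$. If $J\le J'$, the left side of (A.15) is at most $2D\le2\cdot2^{-K}\tau_{J'}$. If $J>J'$, then $B_J\le B_{J'}$, and the minimality of $J$ gives $\tau_J\le\sqrt2\,2^KD$. The left side is then at most

$$4\cdot4^{-K}\tau_J+2B_J\le\eta D+2B_{J'}.$$

This proves (A.15).

Let $a^*$ minimize $\ell$ over $\mathcal A$. By (A.15), criterion (2.7) is at most $2\omega$ at $a^*$, and hence at $\hat f_R$. Applying (A.15) once more gives

$$\ell(\hat f_R)-\ell(a^*)\le2\eta\|\hat f_R-a^*\|_p+4\omega.$$

By the triangle inequality,

$$(1-2\eta)\ell(\hat f_R)\le(1+2\eta)\ell(a^*)+4\omega. \tag{A.16}$$

For a regular ball take $J'=\lceil j_*\rceil+K$. By (A.3),

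$$\omega\le C(K2^{-K/2}+K^32^{-\varkappa K})\rho=o(\rho).$$

Taking $p$-th moments in (A.16) gives (2.8), and trimming adds only $o(\rho)$.

For $f=0$ take $J'=J_0$. Then $\ell(a^*)=B_{J'}=0$, and $\|\hat f_R\|_p\le C\tau_{J_0}<\varepsilon^{1-3/K}$. So the trimmed estimate vanishes outside a negligible event. Theorem 2.3 is proved.

**PROOF OF COROLLARY 2.2.** Put $\delta=1/\lceil1/\varepsilon\rceil$. Consider all regular balls of the three families whose parameters $s,1/r,1/q,M$ are multiples of $\delta$, with $M\le1/\varepsilon$. Their number is polynomial in $1/\varepsilon$. For each of them supply an estimate whose maximal risk at intensity $\varepsilon_1$ is within $\varepsilon$ of the minimax risk.

Fix a regular ball $\mathcal F$. Round $M$ and $1/r$ up, and $s$ and $1/q$ down. For small $\varepsilon$ this gives a grid ball $\mathcal F'\supset\mathcal F$. By Theorem 2.3,

$$R(\hat f_R,\mathcal F)\le(1+o(1))R_{\varepsilon_1}(\mathcal F')+o(\rho).$$

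The classical lower bound behind (1.2) states that $\liminf R_\varepsilon(\mathcal F)/\rho>0$. So it suffices to prove

$$R_{\varepsilon_1}(\mathcal F')\le(1+o(1))R_\varepsilon(\mathcal F)+o(\rho). \tag{A.17}$$

Put $J=\lfloor L^2\rfloor$ and $h=2^{-J}$, so that $h^{-\delta}\to1$. We approximate each $f\in\mathcal F'$ by a function $f^\circ\in(1+o(1))\mathcal F$. Primes denote the parameters of $\mathcal F'$.

For a Besov ball take $f^\circ=\Pi_Jf$. On the first $J$ scales, changing each of $s,1/r,1/q$ by at most $\delta$ changes the norm by a factor of at most $h^{-3\delta}$.

For the other two families let $f^\circ$ be the moving average of $f$ over a window of length $h$. In the Sobolev case, Young's inequality gives $\|(f^\circ)^{(m)}\|_r\le h^{-\delta}M'$. In the Hölder case, an increment of $(f^\circ)^{(m)}$ over a distance $y$ is at most

$$M'\min(y^{\alpha'},yh^{\alpha'-1})\le M'h^{-\delta}y^\alpha.$$

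In all three cases $\|f-f^\circ\|_{\max(p,2)}\le Ch^a$ for some fixed $a>0$. In the Besov case this follows by summing the tail, using $s>(1/r-1/\max(p,2))_+$. In the Sobolev case it follows from $\|f-f^\circ\|_1\le Ch$ and $\|f-f^\circ\|_\infty\le C$. In the Hölder case it is immediate.

The quantity $h^a$ is smaller than every power of $\varepsilon$. So is the total variation distance between the laws of $Y'$ under $f$ and under $f^\circ$. A nearly minimax estimate for a bounded class may be taken bounded in $L_p$. Therefore

$$R_{\varepsilon_1}(\mathcal F')\le R_{\varepsilon_1}((1+o(1))\mathcal F)+o(\rho).$$

The minimax risk is monotone in the class and in the noise intensity, and $R_{x\varepsilon}(x\mathcal F)=xR_\varepsilon(\mathcal F)$ for $x>0$. This gives (A.17). Corollary 2.2 is proved.

**PROOF OF THEOREM 2.4.** The lower bound is trivial for regular balls. For sparse balls it follows from Theorem 2.1 and Corollary 2.1, since $U(1)/U(\beta)=(p/2)^{\beta/2}$. For $p\le3$ the upper bounds have already been proved, so let $p>3$.

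We have

$$d_j:=E\hat d_j=2^{-j}\sum_k\big(1-e^{-\theta_{j,k}^2/(4\varepsilon^2)}\big)\asymp2^{-j}\sum_k\min(\theta_{j,k}^2/\varepsilon^2,1).$$

By Hoeffding's inequality, $P(|\hat d_j-d_j|>\varepsilon^{1/K})\le2\exp(-\varepsilon^{-1/K})$ for $j\ge J_0$. We may therefore work on the part of $\Omega$ where $|\hat d_j-d_j|\le\varepsilon^{1/K}$ for all $J_0<j\le J_1$. Let $\bar f$ denote the combined estimate before trimming. Always $\|\bar f-\hat f_S\|_p\le\hat T$.

*No signal.* Here $\hat J=J_0$ and $\hat T=o(\varepsilon^{1-3/K})$. By (A.9), the trimmed estimate has norm at most $2\|Z\|_p$. Then (A.8) gives $R(\hat f,0)=o(\varepsilon)$.

*Sparse balls.* We have

$$d_j\le C2^{-j}\sum_k|\theta_{j,k}|/\varepsilon\le C2^{-j(m+1/2)}/\varepsilon.$$

Either $\hat J=J_0$ or $d_{\hat J}>\varepsilon^{1/K}$. In both cases $\hat T\le\varepsilon^{2m/(2m+1)-o(1)}$. Sparseness is equivalent to $\beta<2m/(2m+1)$, so $\hat T=o(\rho)$. Now (A.11) with $\gamma=1$ gives the assertion.

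*Regular balls.* We first bound the error of $\hat f_S$ on such a ball. Its bias at $x$ is at most $\sum_{j>J(x)}|D_jf(x)|$. Every coefficient contributing to this sum satisfies $|\theta_{j,k}|\le CL\varepsilon$. For $j\le J_1$ this follows from inactivity and the definition of $\Omega$, and for $j>J_1$ from the definition of the ball. Hence the bias has $L_p$ norm at most $CLQ$. Together with the bounds on (A.7), this gives

$$\|\hat f_S-f\|_p\le L^2(Q+\varepsilon2^{J_0/2})+\|Z\|_p. \tag{A.18}$$

Since $p\ge2$, we have $q_j(\varepsilon)\le C\varepsilon2^{j/2}d_j^{1/p}$. Put $j'=j_*+(pK)^{-1}\log_2(1/\varepsilon)$, which is less than $J_1$, and split $Q$ into three parts.

- Scales $j\le\hat J$ contribute at most $C\varepsilon2^{\hat J/2}$.
- Scales $\hat J<j\le j'$ have $d_j\le3\varepsilon^{1/K}$ and contribute at most $C\rho\,\varepsilon^{1/(2pK)}$.
- By (A.3), scales $j>j'$ contribute at most $C\rho\,\varepsilon^{\varkappa/(pK)}$.

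Thus (A.18) implies

$$\|\hat f_S-f\|_p\le\hat T/2+o(\rho)+\|Z\|_p.$$

If the rule chooses $\hat f_S$, then $\|\hat f_R-f\|_p>\hat T-\|\hat f_S-f\|_p$. Therefore, whichever estimate is chosen,

$$\|\bar f-f\|_p\le\|\hat f_R-f\|_p+\big(2\|\hat f_S-f\|_p-\hat T\big)_+\le\|\hat f_R-f\|_p+o(\rho)+2\|Z\|_p.$$

Corollary 2.2 and (A.8) complete the proof of Theorem 2.4.
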